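\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ce}{\mathbb{C}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\av}{\boldsymbol{a}}
\newtheorem{thm}{Theorem}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{The Error Bound for Compressive Phase Retrieval\\ Via a Single Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive phase retrieval via lifting estimates a sparse signal from squared
magnitudes by solving a semidefinite program. Ohlsson, Yang, Dong and Sastry
bounded the error of this program under a restricted isometry property (RIP) with
constant $\epsilon<\sqrt2-1$. We give a short, self-contained analysis. It uses
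the RIP once, on one index set, and needs neither a partition of the error into
blocks nor a convex decomposition into sparse vectors. It applies to every RIP
operator with $\epsilon<1/\sqrt2$, and its constants are smaller than the original
ones. It implies the original inequality whenever the trace term in that inequality
is nonnegative. We also settle the remaining case. For general operators the
inequality can then be false. For the phase retrieval operators for which it was
stated it is always true, because a four-term identity shows that its hypothesis
can be met only in dimension one.
\end{abstract}

\section{Introduction}

A sparse vector $\xx\in\Ce^n$ can often be recovered from few linear measurements
by minimizing the $\ell_1$-norm. In phase retrieval the data are instead
\[
b_i=|\av_i^H\xx|^2,\qquad i=1,\dots,N.
\]
They are quadratic in $\xx$ but linear in $X=\xx\xx^H$, a matrix that is sparse,
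positive semidefinite and of rank one. \citet{OYDS} therefore proposed to minimize
$\Tr X+\lambda\|X\|_1$ over the positive semidefinite matrices that fit the data.
They named the method compressive phase retrieval via lifting (CPRL).

The main result of their analysis, their Theorem~8, bounds the error of CPRL under
the restricted isometry property (RIP). It is restated as Theorem~\ref{thm:orig}
below. (Their other recovery theorems assume that a sparse rank-one solution has
already been found, and conclude that it is unique.) The proof cuts the error into
blocks of $k$ entries, and for its central estimate it refers the reader to
\citet{Candes08}. This suggests a question: \emph{can the error be bounded
directly, without decomposing its tail into sparse pieces?}

The main contribution of this paper is such a proof, that of
Theorem~\ref{thm:main}. Let $B$ be the measurement operator and $\Delta$ the error.
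We apply $I-B^HB$ to the $k$ largest entries of $\Delta$, and take the inner product
of the result with $\Delta$. Computing this one number exactly and bounding it by
Cauchy--Schwarz gives the theorem.

The original statement needs some care, since its trace term may be negative and its
operator can be understood in two ways.
\begin{itemize}
\item If $B$ is the phase retrieval operator, as in the definition of CPRL, we prove
the statement exactly as printed. It turns out to be vacuous for $n\ge2$
(Section~\ref{sec:lifted}).
\item If $B$ is an arbitrary RIP operator, which is all that the original argument
uses, Theorem~\ref{thm:main} gives a bound that is valid for either sign of the trace
term. It implies the printed bound when that term is nonnegative. When the term is
negative, the printed bound can fail (Example~\ref{ex:neg}).
\end{itemize}

\subsection{Background}

Proofs that the RIP of order $2k$ implies stable $\ell_1$ recovery have to handle the
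tail of the error, which is not sparse. Two methods are in common use.

The first sorts the tail into blocks and applies the RIP to each. Its shortest
version requires $\epsilon<1/3$ \citep{FR13,BSS26}, which does not cover
Theorem~\ref{thm:orig}. \citet{Candes08} reaches $\sqrt2-1$, with a constant that
exceeds the one in Theorem~\ref{thm:orig} by the factor $1+\rho$. With finer block
estimates, \citet{AS14} reach $4/\sqrt{41}$.

The second method is due to \citet{CZ14}, whose work is the closest to ours. They show
by induction that a vector with bounded $\ell_1$- and $\ell_\infty$-norms is a convex
combination of sparse vectors. They substitute these vectors into a quadratic identity
with tuned parameters and solve the resulting quadratic inequality. This yields the
threshold $1/\sqrt2$, which is optimal for $\ell_1$-minimization \citep{DG09}.
\citet{RV16} derive the robust null space property at the same threshold, and the
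convex decomposition remains in use in recent work \citep{Zhang26}.

Thus the threshold $1/\sqrt2$ is not new, and our ingredients are also known
separately. Inequality \eqref{eq:op} is standard in the analysis of thresholding
algorithms \citep[Chapter~6]{FR13}. Inequality \eqref{eq:tail} is a classical
rearrangement estimate, and is the dual form of the decomposition of \citet{CZ14}; see
\citet{CZ13} for a related estimate. Singling out the largest entries of a dual vector
goes back to \citet{CT05}, and the benefit of treating the head and cross terms together
appears in \citet{AS14}. What we have not seen before is the combination
\eqref{eq:key}, which makes the decomposition, the tuned identity and the quadratic
inequality unnecessary.

On the phase retrieval side, \citet{CSV13} observed that random rank-one measurements
do not have the usual RIP, and \citet{OYDS} caution that their hypothesis may fail.
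Theorem~\ref{thm:obstruction} shows that it fails for all sensing vectors once
$n\ge2$. Guarantees for random measurements that do not rely on this hypothesis were
given by \citet{LV13} and \citet{CCG15}.

\section{CPRL and Its Error Bound}

All matrix norms are entrywise, so $\|X\|_2$ is the Frobenius norm and $\|X\|_0$ counts
nonzero entries. We put $\langle X,Y\rangle=\Tr(X^HY)$. For a set $T$ of positions,
$X_T$ agrees with $X$ on $T$ and vanishes elsewhere. The ``$k$ largest'' entries are
chosen by modulus, with ties broken arbitrarily; if fewer than $k$ entries are
available, all are taken.

Given a linear operator $B:\Ce^{n\times n}\to\Ce^N$ with adjoint $B^H$, and
$\lambda>0$, consider
\begin{equation}\label{eq:sdp}
\min_X\ \Tr X+\lambda\|X\|_1\quad\text{subject to}\quad B(X)=\bb,\quad X\succeq0.
\end{equation}
CPRL is this program for the \emph{lifted operator}
\begin{equation}\label{eq:lift}
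B(X)=(\av_i^HX\av_i)_{1\le i\le N}.
\end{equation}

\begin{df}[RIP]
The operator $B$ is $(\epsilon,k)$-RIP if
$\bigl|\|B(X)\|_2^2-\|X\|_2^2\bigr|<\epsilon\|X\|_2^2$ whenever $0<\|X\|_0\le k$.
\end{df}

Fix an integer $k\ge1$. For matrices $X^*$ and $\tilde X$, let $T_0$ index the $k$
largest entries of $X^*$, and write
\[
\Delta=\tilde X-X^*,\qquad \sigma=\|X^*-X^*_{T_0}\|_1,\qquad
\tau=\frac{\Tr X^*-\Tr\tilde X}{\lambda}.
\]
In this notation, the result of \citet{OYDS} is the following.

\begin{thm}[The Original Bound]\label{thm:orig}
Suppose the lifted operator \eqref{eq:lift} is $(\epsilon,2k)$-RIP with
$\epsilon<1/(1+\sqrt2)$, and let $\rho=\sqrt2\epsilon/(1-\epsilon)$. If $X^*$ is a
feasible point of \eqref{eq:sdp} of rank one and $\tilde X$ is a minimizer, then
\begin{equation}\label{eq:orig}
\|\tilde X-X^*\|_2\le\frac{2\sigma}{(1-\rho)\sqrt k}
+\Bigl(\frac{2}{1-\rho}+\frac1{\sqrt k}\Bigr)\tau .
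\end{equation}
\end{thm}

\section{Analysis}

The first subsection treats arbitrary linear operators. The second specializes to
\eqref{eq:lift} and proves Theorem~\ref{thm:orig} as stated.

\subsection{Analysis Using One Inner Product}

\begin{thm}[Bound for Every RIP Operator]\label{thm:main}
Let $B$ be any $(\epsilon,2k)$-RIP linear operator with $\epsilon<1/\sqrt2$. If
$B(\tilde X)=B(X^*)$, then
\begin{equation}\label{eq:general}
(1-\sqrt2\epsilon)\sqrt k\,\|\tilde X-X^*\|_2\le2\sigma+\|\tilde X\|_1-\|X^*\|_1 .
\end{equation}
In particular, if $X^*$ is a feasible point of \eqref{eq:sdp}, of any rank, and
$\tilde X$ is a minimizer, then
\begin{equation}\label{eq:main}
\|\tilde X-X^*\|_2\le\frac{2\sigma+\tau}{(1-\sqrt2\epsilon)\sqrt k}.
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\Delta\ne0$. Let $T$ index the $k$ largest entries of $\Delta$, let
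\[
W=(I-B^HB)\Delta_T,
\]
and let $S$ index the $k$ largest entries of $W$ outside $T$. Put
\[
a=\|\Delta_T\|_2>0,\qquad c=\max\bigl\{a,\ \|\Delta_{T^c}\|_1/\sqrt k\bigr\},\qquad
r=\sqrt{a^2+c^2}.
\]
Then $\|\Delta_{T^c}\|_\infty\le c/\sqrt k$ and $\|\Delta_{T^c}\|_1\le c\sqrt k$.
Multiplying these gives $\|\Delta_{T^c}\|_2^2\le c^2$, so $\|\Delta\|_2\le r$.

The compression of $I-B^HB$ to the matrices supported on $T\cup S$ is self-adjoint, and
by the RIP its eigenvalues lie in $(-\epsilon,\epsilon)$. Hence
\begin{equation}\label{eq:op}
\|W_{T\cup S}\|_2\le\epsilon a .
\end{equation}
Let $\theta=\|W_{(T\cup S)^c}\|_\infty$. We have $|W_j|\ge\theta$ on $S$, and either
$|S|=k$ or $\theta=0$. Therefore
\begin{equation}\label{eq:tail}
\sum_{j\notin T}|W_j||\Delta_j|
\le\theta c\sqrt k+\frac{c}{\sqrt k}\sum_{j\in S}(|W_j|-\theta)
=\frac{c}{\sqrt k}\|W_S\|_1\le c\|W_S\|_2 .
\end{equation}
Since $B(\Delta)=0$, we have $\langle W,\Delta\rangle=\langle\Delta_T,\Delta\rangle$.
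By Cauchy--Schwarz, \eqref{eq:tail} and \eqref{eq:op},
\begin{equation}\label{eq:key}
a^2=\langle W,\Delta\rangle\le a\|W_T\|_2+c\|W_S\|_2\le r\|W_{T\cup S}\|_2\le\epsilon ra .
\end{equation}
Thus $a\le\epsilon r$. The triangle inequality for $(a,c)=(a,a)+(0,c-a)$ gives
$r\le\sqrt2a+(c-a)$, and so
\[
0<(1-\sqrt2\epsilon)r\le c-a .
\]
In particular $c>a$, which means that $c\sqrt k=\|\Delta_{T^c}\|_1$. As
$a\sqrt k\ge\|\Delta_T\|_1\ge\|\Delta_{T_0}\|_1$, we obtain
\begin{align*}
(1-\sqrt2\epsilon)\sqrt k\,\|\Delta\|_2
&\le\|\Delta_{T^c}\|_1-\|\Delta_T\|_1
\le\|\Delta_{T_0^c}\|_1-\|\Delta_{T_0}\|_1\\
&\le\bigl(\|\tilde X_{T_0^c}\|_1+\sigma\bigr)
-\bigl(\|X^*\|_1-\sigma-\|\tilde X_{T_0}\|_1\bigr).
\end{align*}
This is \eqref{eq:general}. If $\tilde X$ is a minimizer and $X^*$ is feasible, then
$\|\tilde X\|_1-\|X^*\|_1\le\tau$, and \eqref{eq:main} follows.
\end{proof}

For $\epsilon<1/(1+\sqrt2)$ we have $0<1-\rho\le1-\sqrt2\epsilon$. The coefficients of
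$\sigma$ and $\tau$ in \eqref{eq:main} are therefore at most those in \eqref{eq:orig}.
So \emph{\eqref{eq:orig} holds for every $(\epsilon,2k)$-RIP operator whenever
$\tau\ge0$}. This covers every $k$-sparse $X^*$, since \eqref{eq:main} forces
$\tau\ge-2\sigma$. When $\tau<0$, a larger coefficient of $\tau$ is a stronger claim,
and the RIP alone does not support it.

\begin{ex}[A Negative Trace Term]\label{ex:neg}
Take $n=50$, $k=16$ and $\lambda=1/10$. Let $\xx$ equal $1$ on the first $40$
coordinates, let $\yy$ equal $\sqrt8$ on the last $10$, and let both vanish elsewhere.
The matrix $D=\yy\yy^H-\xx\xx^H$ has $\|D\|_2^2=8000$ and $\|D\|_\infty=8$. Let $B(X)$
list the inner products of $X$ with an orthonormal basis of $D^\perp$, which can be
chosen to consist of Hermitian matrices. For $\|X\|_0\le32$,
\[
0\le\|X\|_2^2-\|B(X)\|_2^2=\frac{|\langle D,X\rangle|^2}{8000}
\le\frac{32\cdot64}{8000}\|X\|_2^2=0.256\,\|X\|_2^2 ,
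\]
so $B$ is $(0.3,2k)$-RIP.

Let $X^*=\xx\xx^H$ and $\bb=B(X^*)$. The feasible points of \eqref{eq:sdp} are
$(1-t)\xx\xx^H+t\yy\yy^H$ for $0\le t\le1$, with objective value $200-40t$. Hence
$\tilde X=\yy\yy^H$, $\sigma=1584$ and $\tau=-400$. The right side of \eqref{eq:orig}
equals $-8/(1-\rho)-100<0$, so \eqref{eq:orig} fails.
\end{ex}

Positive semidefiniteness lets us remove the trace term altogether.

\begin{cor}[A Bound Without the Trace]\label{cor:practical}
Under the assumptions of \eqref{eq:main},
\begin{equation}\label{eq:practical}
\Bigl(1-\sqrt2\epsilon-\frac1\lambda\Bigr)\|\tilde X-X^*\|_2
\le\Bigl(2+\frac1\lambda\Bigr)\frac{\sigma}{\sqrt k}.
\end{equation}
In particular, if $X^*$ is $k$-sparse and $\lambda>1/(1-\sqrt2\epsilon)$, then
$\tilde X=X^*$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:practical}]
Bound $X^*_{jj}-\tilde X_{jj}$ by $|\Delta_{jj}|$ if $(j,j)\in T_0$. Otherwise bound it
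by $X^*_{jj}$, using $\tilde X_{jj}\ge0$. Summing over $j$ gives
$\lambda\tau\le\sqrt k\|\Delta\|_2+\sigma$. Insert this in \eqref{eq:main}.
\end{proof}

This contains Corollary~9 of \citet{OYDS}, and exact recovery no longer requires the
assumption that $\tilde X$ has rank one. Indeed, with $\gamma=1-\rho>0$ and
$u=1/\lambda$, their inequality reads
$(\gamma-(2\sqrt k+\gamma)u)\|\Delta\|_2\le2\sigma/\sqrt k$. It follows from
\eqref{eq:practical} because
\[
\frac{1-\sqrt2\epsilon-u}{1+u/2}\ge\frac{\gamma-u}{1+u/2}
=\gamma-\frac{(1+\gamma/2)u}{1+u/2}\ge\gamma-(2\sqrt k+\gamma)u .
\]

\subsection{Analysis Using the Lifted Structure}\label{sec:lifted}

By Example~\ref{ex:neg}, any proof of \eqref{eq:orig} that covers $\tau<0$ has to use the
form \eqref{eq:lift} of the operator. That form is very restrictive.

\begin{thm}[Lower Bound on the RIP Constant]\label{thm:obstruction}
If $n\ge2$ and the lifted operator \eqref{eq:lift} is $(\epsilon,2)$-RIP, then
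$\epsilon>1/2$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
With $E_{jl}$ denoting the matrix units, let
\begin{align*}
P_0&=E_{11}+E_{22},& P_1&=E_{11}-E_{22},\\
P_2&=E_{12}+E_{21},& P_3&=\mathrm{i}(E_{12}-E_{21}).
\end{align*}
Each is Hermitian, has two nonzero entries, and has squared norm $2$. Apply the
classical identity between the Stokes parameters,
\[
(|v|^2+|w|^2)^2=(|v|^2-|w|^2)^2+(2\operatorname{Re}\bar vw)^2+(2\operatorname{Im}\bar vw)^2,
\]
to the first two coordinates $v,w$ of each $\av_i$, and sum over $i$. With the RIP, this
gives
\[
2(1+\epsilon)>\|B(P_0)\|_2^2=\sum_{m=1}^3\|B(P_m)\|_2^2>6(1-\epsilon).
\]
Hence $\epsilon>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Since $1/(1+\sqrt2)<1/2$, Theorem~\ref{thm:obstruction} forces $n=1$. The RIP then
makes $B$ injective, so $\tilde X=X^*$ and both sides of \eqref{eq:orig} vanish.
\end{proof}

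Theorem~\ref{thm:main} nevertheless has content for phase retrieval. Inequality
\eqref{eq:general} needs only that $\Delta$ lie in the kernel of some RIP operator. So
\eqref{eq:main} and \eqref{eq:practical} hold for CPRL as soon as $L\circ B$ is
$(\epsilon,2k)$-RIP, with $\epsilon<1/\sqrt2$, for some linear map $L$. One suitable $L$
is the pairwise differencing used by \citet{CCG15}.

\begin{ex}[Differences of Intensities]\label{ex:diff}
Let $n\ge2$ and let $N$ be even. Draw the entries of the $\av_i$ independently, equal to
$0$ with probability $1/2$ and otherwise uniform on the circle of radius $\sqrt2$. Define
\[
B'(X)_i=N^{-1/2}\bigl(B(X)_{2i-1}-B(X)_{2i}\bigr),\qquad 1\le i\le N/2.
\]
The entries $z_j$ of a sensing vector are rotation invariant, with $\mathbb E|z_j|^2=1$
and $\mathbb E|z_j|^4=2$. The variables $\bar z_jz_l-\delta_{jl}$ are therefore centered
and orthonormal. So the Gram matrix of the vectors $B'(E_{jl})$ has mean $I$, and each of
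its $n^4$ entries is an average of $N/2$ independent terms of modulus at most $8$.

Suppose $N\ge C\epsilon^{-2}k^2\log n$, with $C$ a large absolute constant. By
Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all these
entries are within $\epsilon/(4k)$ of their means. In that event, for $\|X\|_0\le2k$,
\[
\bigl|\|B'(X)\|_2^2-\|X\|_2^2\bigr|\le\frac{\epsilon}{4k}\|X\|_1^2
\le\frac\epsilon2\|X\|_2^2 ,
\]
so $B'$ is $(\epsilon,2k)$-RIP. This count only shows that the hypothesis can be met with
$N\ll n$. Better counts are obtained by \citet{LV13} and \citet{CCG15}.
\end{ex}

\section{Conclusion and Discussion}

The RIP analysis of CPRL reduces to the single line \eqref{eq:key}. The second index set
is chosen from the largest entries of $W$ rather than from those of the error, so one
application of the RIP controls the whole tail. The proof of \eqref{eq:general} uses no
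matrix structure. It therefore also proves stable recovery by ordinary
$\ell_1$-minimization, for real or complex vectors, at the threshold $1/\sqrt2$ of
\citet{CZ14}.

For phase retrieval, the original bound holds as printed, but its hypothesis cannot be
met for $n\ge2$. A usable statement results from placing the RIP on a linear transform of
the measurements and replacing \eqref{eq:orig} by \eqref{eq:main} or
\eqref{eq:practical}.

\end{document}
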